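\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bp}{\boldsymbol{\pi}}
\newcommand{\cN}{\mathcal N}

\begin{document}
\title{Monotone power in testing homogeneity of proportions from sparse binomial data with unequal sample sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a test of homogeneity of $k$ binomial proportions can be powerful and have a finite-sample power that grows with the heterogeneity. Let $\bar\pi$ be the mean proportion weighted by the sample sizes $n_i$, let $\bar\theta=\bar\pi(1-\bar\pi)$, and let $D=\sum n_i(\pi_i-\bar\pi)^2$. For all large $k$ and arbitrary $n_i\ge2$, we construct a randomized test of exact size whose power increases strictly along every ray leaving the null hypothesis. Its power is within a prescribed tolerance of the limiting power of the statistic of Park (2017) whenever $\sqrt k\,\bar\theta\min n_i$ is large. We then consider tests whose power is nondecreasing under every spread of two proportions that preserves $\bar\pi$. For bounded sample sizes, the cost of this requirement depends on their greatest common divisor. If it exceeds one, such tests can detect $D\gg\sqrt k\,\bar\theta+1$. If it equals one and $k\bar\theta\to\infty$, their worst-case power at any separation $o(k\bar\theta)$ is asymptotically no more than their level.

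\noindent{\bf keywords}: Homogeneity of proportions; lower bound; monotone power; sparse data
\end{abstract}

\section{Introduction}
Before the event rates of many studies are pooled, their homogeneity is usually tested. One expects such a test to reject more often as the rates move apart. With sparse data and unequal sample sizes, the test of Cochran (1954) can do the opposite. In Table 10 of Park (2017), its rejection rate falls from $0.182$ to $0.000$ as the heterogeneity grows. Park proposed tests based on an unbiased estimator $T$ of $D$, derived their asymptotic powers, and pointed to their increasing simulated powers as an advantage. They carry no finite-sample guarantee of this kind. In Table 1 of that paper, the rejection rate of $T_{new2}$ first drops from $0.029$ to $0.023$.

The closest exact results concern balanced problems. Cohen and Sackrowitz (1975) proved monotonicity of power for multinomial tests with equal cell probabilities. Cohen and Sackrowitz (1987) proved the weaker property of unbiasedness for Schur-convex tests of homogeneity, which covers binomials with equal sample sizes. Haberman (1988) showed that chi-square tests can be badly biased when cells are small and unequal. Lehmann (1951) and McCormack (2025) studied the existence of unbiased tests. Optimal detection rates for many groups were obtained by Cai, Ke and Turner (2023) and by Kania, Wasserman and Balakrishnan (2025), with no monotonicity requirement. We know of no earlier test, even for equal sample sizes, that is proved to combine the power of $T$ with monotonicity along all rays.

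We show how far Park's results can be strengthened in this direction. Theorem \ref{thm:ray} shows that, for large $k$ and any $n_i\ge2$, a randomized test can have exact size and increasing power along every ray. The loss of power is arbitrarily small when $\sqrt k\,\bar\theta\min n_i$ is large. Theorem \ref{thm:spread} is a lower bound for a second natural requirement, monotonicity under mean-preserving spreads. When the sample sizes are bounded and have no common factor, this requirement raises the detectable order of $D$ to $k\bar\theta$, the largest order that $D$ can have. One group of odd size among groups of size two is enough to cause this.

Section 2 gives the construction and the lower bound, Section 3 works out an example, and Section 4 concludes. The longer proofs are in the Appendix.

\section{Testing homogeneity with monotone power}
Let $X_i\sim Binomial(n_i,\pi_i)$, $1\le i\le k$, be independent, with $\bp\in[0,1]^k$. We test $H_0:\pi_1=\cdots=\pi_k$. Unless stated otherwise, $n_i\ge2$. Write
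\[
N=\sum n_i,\quad n_*=\min n_i,\quad m_i=n_i-1,\quad S=\sum X_i,\quad \hat\pi=S/N,\quad \bar\pi=E\hat\pi .
\]
A test is a function $\phi(X)\in[0,1]$, the probability of rejection, and its power is $\beta(\bp)=E\phi(X)$.

With $r_i=X_i(X_i-1)/m_i$ and $\bar r_i=(n_i-X_i)(n_i-X_i-1)/m_i$, Park's statistic can be written as
\begin{equation}\label{T}
T=\frac{N-1}{N}\sum_i r_i-\frac{S(S-1)}N,\qquad ET=D=\sum_{i<j}\frac{n_in_j}N(\pi_i-\pi_j)^2 .
\end{equation}
By completeness it is the only unbiased estimator of $D$. Hence it is unchanged when successes and failures are exchanged, and $|T|\le\min(S,N-S)$. Put
\[
\sigma(t)=\Big(2\sum_i n_i/m_i\Big)^{1/2}t(1-t),\quad \hat\sigma=\sigma(\hat\pi),\quad\bar\sigma=\sigma(\bar\pi),\quad Z=T/\hat\sigma,\quad\lambda=D/\bar\sigma .
\]
When $k\to\infty$ and $n_*\bar\sigma\to\infty$, the test $Z>z_{1-\alpha}$ has power $\Phi(\lambda-z_{1-\alpha})+o(1)$; see Appendix \ref{app:power}. This is our benchmark. It is Park's $T_{new2}$ with variance coefficients $2n_i/m_i$, which differ from those printed there by $O(1/n_i)$.

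\subsection{Two kinds of monotonicity}
We call a test \emph{ray-monotone} if $s\mapsto\beta((1-s)c\mathbf 1+s\bp)$ is nondecreasing on $[0,1]$ for all $c\in[0,1]$ and all $\bp$. Each of Park's ten simulation setups follows such a ray. A ray-monotone test has constant power on $H_0$ and is unbiased.

We call a test \emph{spread-monotone} if $\delta\mapsto\beta(\bp+\delta e_i/n_i-\delta e_j/n_j)$ is nondecreasing for $\delta\ge0$ whenever $i\ne j$ and $\pi_i\ge\pi_j$. Here $e_i$ is a unit vector. Such a change preserves $\bar\pi$ and increases $D$. For equal sample sizes and symmetric tests, this is Schur convexity of the power.

The test $\alpha+\min(\alpha,1-\alpha)T/N$ has both properties, but its power is only $\alpha+O(D/N)$. The question is how much power can be retained. Some restrictions are immediate.

\begin{proposition}\label{prop}
Let $k\ge2$ and $n_i\ge1$, and let $\phi$ be ray-monotone of size $\alpha$.
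\begin{enumerate}
\item If all groups with $n_i\ge2$ share a probability $t\in(0,1)$, then $\beta(\bp)=\alpha$, whatever the other probabilities are.
\item $\phi(X)=\alpha$ whenever $S\le1$. If $n_1=n_*$, then $\beta(p,0,\ldots,0)\le\alpha+(n_*p)^2/2$.
\end{enumerate}
\end{proposition}
\begin{proof}
The power is affine in the probability of each group of size one, so it is harmonic in these variables. In case 1 it has an interior minimum, and is therefore constant. Next, $\nabla\beta=0$ on the diagonal, including the origin by continuity. This gives $\phi(e_i)=\phi(0)=\alpha$. Finally, $P(X_1\ge2)\le(n_*p)^2/2$.
\end{proof}

\subsection{A ray-monotone test}
Regard each count as a sum of Bernoulli trials. Let $M_{a,b}g(X)$ be the conditional mean of $g$ after each failure is changed to a success with probability $a$, and each success to a failure with probability $b$, independently. This misclassification replaces $\bp$ by $a\mathbf 1+(1-a-b)\bp$, so it moves $\bp$ back along a ray.

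For a function $h$ of the counts, define
\[
\mathcal Ah(X)=T\,h(X)+\sum_{i\ne j}c_{ij}\{h(X-e_i+e_j)-h(X)\},\qquad c_{ij}=r_i\bar r_j/N .
\]
For $i<j$, form $X^{ij}$ by replacing two trials in each of groups $i$ and $j$ with one success and one failure. Let $S^{ij}$ be its total. Form $X^{ij}_{a,b}$ by also misclassifying the other $N-4$ trials.

\begin{lemma}\label{lem:id}
For all functions $g$ and $h$,
\[
E[g(S)\,M_{a,b}\mathcal Ah(X)]=(1-a-b)^2\sum_{i<j}\frac{n_in_j}N(\pi_i-\pi_j)^2\,E[g(S^{ij})\,h(X^{ij}_{a,b})].
\]
\end{lemma}
\begin{proof}
Let $\xi_u$ denote the trials. We claim that
\[
\mathcal Ah=\sum_{i<j}\frac{n_in_j}N\operatorname{ave}\big[(\xi_u-\xi_v)(\xi_{u'}-\xi_{v'})h(X^{ij})\big],
\]
where the average is over $u\ne u'$ in group $i$ and $v\ne v'$ in group $j$, and these are the four replaced trials. For $h=1$ the right side is unbiased for $D$, so it equals $T$. Among the nonzero terms, $X^{ij}\ne X$ only if $\xi_u=\xi_{u'}\ne\xi_v=\xi_{v'}$. These terms have total weights $c_{ij}$ and $c_{ji}$, which proves the claim.

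Misclassification multiplies $(\xi_u-\xi_v)(\xi_{u'}-\xi_{v'})$ by $(1-a-b)^2$ in conditional mean. When this product is nonzero, $S=S^{ij}$. The four trials are independent of the others, and the identity follows.
\end{proof}

Thus $\alpha+\mathcal Ah$ has mean exactly $\alpha$ under $H_0$, and the squared differences factor out of its excess mean elsewhere. The use of pairs of observations to obtain unbiased tests goes back to Lehmann (1951). Our task is to choose $h$ so that $\alpha+\mathcal Ah$ lies in $[0,1]$ at every table and approximates the benchmark test. For this we use the equation of Stein (1972).

Fix $\alpha\in(0,1)$ and $\eta\in(0,1/2)$, and let $\cN$ be standard normal. Take smooth distribution functions $F_0$ and $F_1$, shifted so that $EF_0(\cN)=EF_1(\cN)=\alpha$. The first is supported on an interval of length $\eta$. The second vanishes on a left half-line and has the form $1-(z-z_1)^{-1/8}$ on a right half-line. Set
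\[
f=(1-2\eta)(F_0-\alpha)+\eta(F_1-\alpha),\qquad \Psi(\lambda)=Ef(\lambda+\cN),\qquad\omega(\lambda)=\min(\lambda,\lambda^{-1/8}).
\]
Then $-(1-\eta)\alpha\le f\le(1-\eta)(1-\alpha)$, and for $\lambda\ge0$,
\begin{equation}\label{Psi}
|\alpha+\Psi(\lambda)-\Phi(\lambda-z_{1-\alpha})|\le4\eta,\qquad \lambda\Psi'(\lambda)\asymp\omega(\lambda).
\end{equation}
The slow tail of $F_1$ keeps a usable slope where the power is close to one. The function
\[
H(z)=\int_0^\infty f(z+s)e^{-zs-s^2/2}ds=-\int_0^\infty f(z-s)e^{zs-s^2/2}ds
\]
solves $zH-H'=f$. Differentiation of these integrals and Gaussian integration by parts give
\begin{equation}\label{H}
|H^{(j)}(z)|\le C_H(1+|z|)^{-1-j}\quad(j=0,1,2),\qquad\Psi(\lambda)=\lambda\,EH(\lambda+\cN).
\end{equation}

Let $\epsilon\in(0,1/10]$ be small, depending only on $f$. Take a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ near $0$, vanishes outside $[-\epsilon,\epsilon]$, and satisfies $|y\chi'(y)|\le\epsilon$. A slowly varying function of $\log|y|$ will do. Define
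\[
\Gamma_t=\sum_i\gamma_i,\qquad\gamma_i=2(1-t)^2r_i\Big(\frac{X_i-1}{m_i}-t\Big)-2t^2\bar r_i\Big(\frac{X_i}{m_i}-t\Big).
\]
The statistic $\Gamma_{\hat\pi}$ is a groupwise estimate of the variance of $T$. We compare it with the pooled estimate through
\[
Y=(\Gamma_{\hat\pi}-\hat\sigma^2)/\rho^2,\qquad\rho^2=\hat\sigma^2+T^2 .
\]
For a large constant $L$, put
\[
h=\hat\sigma^{-1}H(Z)\chi(Y)\ \text{ if }n_*\hat\sigma\ge\sqrt L,\qquad h=0\ \text{ otherwise},\qquad \phi_0=\alpha+\mathcal Ah .
\]
In Lemmas \ref{lem:range}--\ref{lem:smooth} we assume $k\ge L^2$. Constants do not depend on $L$, $k$, the sample sizes or $\bp$. Terms $o(\cdot)$ refer to $L\to\infty$ and are uniform in the other three.

\begin{lemma}\label{lem:range}
For large $L$, we have $0\le\phi_0\le1$ at every table. When $n_*\hat\sigma\ge\sqrt L$,
\[
|\phi_0-\alpha-f(Z)|\le C\{|Y|+(1+|Z|)^{-1/3}\}.
\]
\end{lemma}
\begin{proof}See Appendix \ref{app:range}.\end{proof}

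\begin{lemma}\label{lem:power}
If $n_*\bar\sigma\ge L/6$, the power of $\phi_0$ is $\beta_0(\bp)=\alpha+\Psi(\lambda)+o(\omega(\lambda))$.
\end{lemma}
\begin{proof}See Appendix \ref{app:power}.\end{proof}

Lemma \ref{lem:power} controls the power but not its derivative. To control the derivative, we misclassify the data at small random rates. A derivative along a ray can then be moved onto the density of these rates.

Let $A$ and $B$ be independent, with a common density that is smooth on $\mathbb R$ and supported in $[1,2]$. Let $q_t$ be the density of $(\epsilon tA,\epsilon(1-t)B)$. With $t_s=(s+1)/(N+2)$, define
\[
\phi_1(X)=\iint q_{t_S}(a,b)\,M_{a,b}\phi_0(X)\,da\,db .
\]
By Lemma \ref{lem:id}, its power $\beta_1$ equals $\alpha$ on $H_0$.

\begin{lemma}\label{lem:smooth}
Let $L$ be large and $n_*\bar\sigma\ge L/3$. Then $|\beta_1(\bp)-\Phi(\lambda-z_{1-\alpha})|\le6\eta$. If also $D>0$, then $\sum_i(\pi_i-c)\,\partial_i\beta_1(\bp)>0$ for every $c\in[0,1]$.
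\end{lemma}
\begin{proof}See Appendix \ref{app:smooth}.\end{proof}

\begin{theorem}\label{thm:ray}
For all $\alpha,\eta\in(0,1)$ there is a constant $L$ with the following property. For every $k\ge L^2$ and all $n_1,\ldots,n_k\ge2$, there is a randomized test such that
\begin{enumerate}
\item $\beta(\bp)=\alpha$ at every point of $H_0$;
\item $s\mapsto\beta((1-s)c\mathbf 1+s\bp)$ is strictly increasing on $[0,1]$ for all $c\in[0,1]$ and $\bp\notin H_0$;
\item for every $\bp\in[0,1]^k$,
\[
\Big|\beta(\bp)-\Phi\Big(\frac D{\bar\sigma+L/n_*}-z_{1-\alpha}\Big)\Big|\le\eta .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Carry out the construction with $\eta/6$ in place of $\eta$. Choose $\tau\in(0,1/2)$ with $\sigma(\tau)=(1-2\tau)^2L/n_*$, and use the test $M_{\tau,\tau}\phi_1$. Its power is $\beta_1(\tau\mathbf 1+(1-2\tau)\bp)$.

This affine map takes rays from $H_0$ to rays from $H_0$. It replaces $D$ by $(1-2\tau)^2D$ and $\bar\sigma$ by $(1-2\tau)^2(\bar\sigma+L/n_*)$. Also $(1-2\tau)^{-2}\le1+4L/(n_*\sqrt{2k})<3$. Hence Lemma \ref{lem:smooth} applies at every point of the image.
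\end{proof}

The sample sizes in Theorem \ref{thm:ray} may be arbitrarily unbalanced. The term $L/n_*$ is negligible when $\sqrt k\,n_*\bar\theta\to\infty$, which allows every expected count to tend to zero.

Proposition \ref{prop} shows that randomization is necessary and that groups of size one must be excluded. It also shows that the term $L/n_*$ cannot be dropped. Indeed, at $\bp=(k^{-1/4}/n_*,0,\ldots,0)$ we have $\lambda\ge k^{1/4}/4$, while every ray-monotone test has power at most $\alpha+k^{-1/2}$.

\subsection{A lower bound for spread-monotone tests}
We now assume $2\le n_i\le n^*$ for a fixed $n^*$. Let $\mathcal C$ consist of all groups having the most frequent sample size $n$, so that $K=|\mathcal C|\ge k/n^*$. A test that is symmetric in these groups can be written as $\phi(\mathbf v,\mathbf x)$. Here $\mathbf x$ lists the counts outside $\mathcal C$, and $\mathbf v=(v_0,\ldots,v_n)$ is the histogram $v_x=\#\{i\in\mathcal C:X_i=x\}$.

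For $1\le x<n$, let $\mathbf s_x=e_{x+1}+e_0-e_x-e_1$. Adding $\mathbf s_x$ to $\mathbf v$ replaces a pair of counts $(x,1)$ by $(x+1,0)$.

\begin{lemma}\label{lem:poly}
Suppose $\gcd(n_1,\ldots,n_k)=1$, and let $\phi$ be spread-monotone and symmetric in $\mathcal C$. There are $R$ and $C$, depending only on $n^*$, such that for every histogram $\mathbf v$ the function $j\mapsto\phi(\mathbf v+j\mathbf s_x,\mathbf x)$ is a polynomial of degree less than $R$ on its domain. If $v_1,v_x>0$, then
\begin{equation}\label{lip}
|\phi(\mathbf v+j\mathbf s_x,\mathbf x)-\phi(\mathbf v,\mathbf x)|\le\frac{C|j|}{\min(v_1,v_x)} .
\end{equation}
\end{lemma}
\begin{proof}See Appendix \ref{app:poly}.\end{proof}

The proof starts from the relation $\partial_i\beta/n_i=\partial_j\beta/n_j$ on $\{\pi_i=\pi_j\}$. Relations of this form appear in algebra as quasi-invariance conditions; see Sergeev and Veselov (2004). The step from low degree to slow variation is the polynomial method, as in Nisan and Szegedy (1994).

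\begin{theorem}\label{thm:spread}
Fix $\alpha\in(0,1)$ and $n^*$, and let $k\to\infty$ with $2\le n_i\le n^*$.
\begin{enumerate}
\item Suppose $\gcd(n_1,\ldots,n_k)\ge2$. For large $k$ there are spread-monotone tests of level $\alpha$ whose power tends to one along every sequence with $D/(\sqrt k\,\bar\theta+1)\to\infty$.
\item Suppose $\gcd(n_1,\ldots,n_k)=1$. Let $t^{(k)}\in(0,1)$ and $\theta^{(k)}=t^{(k)}(1-t^{(k)})$ satisfy $k\theta^{(k)}\to\infty$, and let $D_k=o(k\theta^{(k)})$. Then every sequence of spread-monotone tests of level $\alpha$, randomized or not, satisfies
\[
\limsup_{k\to\infty}\ \inf\{\beta(\bp):\bar\pi=t^{(k)},\ D\ge D_k\}\le\alpha .
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:spread}.\end{proof}

Since $D\le N\bar\theta\le n^*k\bar\theta$ always, the order in part 2 cannot be increased.

\section{An Example}
Take $k-1$ groups of size two and one group of size three. Fix all counts except those of one small group and the large group, and write the test as $\phi(x,y)$. By (\ref{rel}) below, spread-monotonicity forces
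\begin{align*}
\phi(1,0)&=\phi(0,1), & \phi(2,0)+\phi(1,1)&=2\phi(0,2),\\
2\phi(2,1)&=\phi(1,2)+\phi(0,3), & \phi(2,2)&=\phi(1,3).
\end{align*}
Replacing $\phi(x,y)$ by $a_xb_y$ gives a linear system in $b_0,\ldots,b_3$ with determinant
\[
\begin{vmatrix}a_1&-a_0&0&0\\a_2&a_1&-2a_0&0\\0&2a_2&-a_1&-a_0\\0&0&a_2&-a_1\end{vmatrix}=(a_0a_2-a_1^2)^2 .
\]
Lemma \ref{lem:poly} therefore holds with $R=2$. Given $S$ and $X_k$, a spread-monotone test that is symmetric in the small groups must be an affine function of $T$. In particular, it cannot approximate a threshold rule.

Let $k$ be odd, give half of the small groups probability $\frac12+\delta$ and half $\frac12-\delta$, and let $\pi_k=\frac12$. If $k^{-1/4}\ll\delta\ll1$, the test in Theorem \ref{thm:ray} has power at least $1-\eta-o(1)$. Every symmetric spread-monotone test of level $\alpha$ has power at most $\alpha+o(1)$. Discarding a trial from the last group does not avoid this, because the spreads in question preserve the mean with the original weights.

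\section{Concluding Remarks}
For many groups with at least two trials each, the increasing powers seen in Park's simulations can be made an exact property of a test. For bounded sample sizes without a common factor, monotonicity under all mean-preserving spreads is incompatible with Park's detection rate.

The test in Theorem \ref{thm:ray} is explicit, but we have not computed $L$ or run simulations, and we make no claim for moderate $k$. We also do not know how fast $n^*$ may grow in part 2 of Theorem \ref{thm:spread}.

\appendix
\section*{Appendix}
The construction of Section 2.2 is symmetric in successes and failures, and we use this freely.

\section{Preliminary bounds}
Fix $0\le t\le3/4$. Put $u_i=(X_i-1)_+/m_i$, $u_i^+=X_i/m_i$, $d_i=|u_i-t|+1/n_i$, and
\[
G_t=\sum_i\{n_i(u_i+t)(u_i-t)^2+u_i^2+t^2\},\qquad\mu_t=\max_iu_i+t+1/n_* .
\]
Let $\ell_i=(1-t)^2r_i-t^2\bar r_i$. If $X_i=0$, then $\ell_i=-n_it^2$ and $\gamma_i=2n_it^3$. If $X_i\ge1$, then $r_i=u_i(1+m_iu_i)$ and $\bar r_i=(1-u_i)\{m_i(1-u_i)-1\}$, so
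\begin{align*}
\ell_i&=m_i(u_i-t)\{(1-t)u_i+t(1-u_i)\}+(1-t)^2u_i+t^2(1-u_i),\\
\gamma_i&=2(u_i-t)\ell_i-2t^2\bar r_i/m_i .
\end{align*}
The factor in braces in $\ell_i$ is comparable to $u_i+t$. A nonzero $u_i$ is at least $1/m_i$, so $r_i\le2n_iu_i^2$ and $u_i^2\le4n_i(u_i+t)(u_i-t)^2+4t^2$. Also $\bar r_i\le n_i$. These facts give
\begin{gather}
cG_t-Ckt^2\le\Gamma_t,\qquad|\Gamma_t|\le CG_t,\qquad\mu_t\le C\{(G_t/n_*)^{1/3}+t+1/n_*\},\label{A1}\\
|\ell_i|+|\partial_t\gamma_i|\le Cn_i(u_i+t)d_i,\qquad\sum_in_i(u_i+t)^2d_i^2\le C\mu_tG_t .\label{A2}
\end{gather}
Raising $X_i$ from $x$ to $x+1$, with $t$ fixed, changes $\gamma_i$ by $\varphi_i(x/m_i)$, where
\[
\tfrac12\varphi_i(y)=(y-t)\{2(1-t)^2y+2t^2(1-y)+(1-t)y+t(1-y)\}-\frac{(1-t)^2y-t^2(1-y)}{m_i}.
\]
For $0\le y\le2$,
\begin{equation}\label{A3}
|\varphi_i(y)|\le C(y+t)(|y-t|+1/n_i),\qquad|\varphi_i'(y)|\le C(y+t+1/n_i).
\end{equation}

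Finally, let $S'$ be $S$ or any $S^{ij}$, so that $|S'-S|\le2$. The bound $P(S\le ES/2)\le e^{-ES/8}$ and its analogue for $N-S$ give, for each fixed $p\ge1$,
\begin{equation}\label{A4}
E\Big(\frac{N\bar\pi}{S'+1}\Big)^p+E\Big(\frac{N(1-\bar\pi)}{N-S'+1}\Big)^p\le C_p .
\end{equation}

\section{Proof of Lemma \ref{lem:range}}\label{app:range}
A \emph{move} is a change $X\to X-e_i+e_j$ with $c_{ij}>0$. Moves preserve $S$, so $\phi_0=\alpha$ if $n_*\hat\sigma<\sqrt L$. Assume $n_*\hat\sigma\ge\sqrt L$ and $t=\hat\pi\le1/2$, and drop the subscript $t$. By (\ref{T}) and (\ref{A3}), a move changes $T$ and $\Gamma$ by
\begin{equation}\label{B1}
\Delta T=2\tfrac{N-1}N(u_j^+-u_i)=O(d_i+d_j),\qquad\Delta\Gamma=\varphi_j(u_j^+)-\varphi_i(u_i)=O(\mu(d_i+d_j)).
\end{equation}
Here $d_i\le\mu$, and a move changes $\mu$ by a factor of at most three.

\emph{Step 1: the moves are small.} At any table with total $S$ and $\Gamma\le3\rho^2$, the bounds (\ref{A1}), $kt^2\le2\hat\sigma^2$ and $k\ge L^2$ give
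\begin{equation}\label{B2}
G\le C\rho^2,\qquad\mu/\rho\le CL^{-1/6}(1+|Z|)^{-1/3}.
\end{equation}
If $|Y|\ge1$ at $X$ and after every move, then $\mathcal Ah(X)=0$ and the lemma holds at $X$. Otherwise $\Gamma\le2\rho^2$ at one of these tables, and (\ref{B2}) holds there. By (\ref{B1}), $\Gamma\le3\rho^2$ at $X$ when $L$ is large. So we may assume (\ref{B2}) at $X$.

\emph{Step 2: sums over moves.} We show that
\begin{equation}\label{B3}
\sum c_{ij}\Delta T=-\Gamma+O(\mu\rho),\qquad\sum c_{ij}\Delta\Gamma=O(\mu\rho^2),\qquad\sum c_{ij}(d_i+d_j)^2=O(\mu\rho^2).
\end{equation}
By (\ref{T}), $N^{-1}\sum r_i=t^2+\{T-t(1-t)\}/(N-1)=t^2+O(\rho/N)$. Likewise $N^{-1}\sum\bar r_i=(1-t)^2+O(\rho/N)$. Both averages are at most one. Hence, for any functions $\psi_i$,
\begin{align*}
\sum_{i\ne j}c_{ij}\{\psi_j(u_j^+)-\psi_i(u_i)\}={}&\sum_i\{t^2\bar r_i\psi_i(u_i^+)-(1-t)^2r_i\psi_i(u_i)\}\\
&-\sum_i\frac{r_i\bar r_i}N\{\psi_i(u_i^+)-\psi_i(u_i)\}+O(\rho\max|\psi|),
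\end{align*}
where the maximum is over the values that occur. Since $0\le u_i^+-u_i\le1/m_i$ and $r_i\le2n_i\mu^2$, the second sum is $O(\mu^2\max|\psi'|)$.

For $\psi_i(y)=2(y-t)$ the first sum is $-\Gamma$. The factor $(N-1)/N$ in $\Delta T$ causes an error $O(\rho^2/N)=O(\mu\rho)$, because $\rho\le CNt$. This proves the first estimate.

For $\psi_i=\varphi_i$ the first sum is
\[
\sum_i\big[-\ell_i\varphi_i(u_i)+t^2\bar r_i\{\varphi_i(u_i^+)-\varphi_i(u_i)\}\big]=O(\mu G)
\]
by (\ref{A2}) and (\ref{A3}). The other terms are $O(\mu^3+\rho\mu^2)$, which proves the second estimate. The last sum in (\ref{B3}) is at most $C\sum(r_i+t^2n_i)d_i^2+C\rho\mu^2$, and (\ref{A2}) applies.

\emph{Step 3: Taylor expansion.} For fixed $S$, view $h$ as a function of $(T,\Gamma)$. By (\ref{H}), $|\partial_T^j\partial_\Gamma^lh|\le C\rho^{-1-j-2l}$ for $j+l\le2$. By (\ref{B1}) and (\ref{B2}), $\rho$ changes by a bounded factor along a move, so the first-order Taylor remainder is $O(\rho^{-3}(d_i+d_j)^2)$. Now (\ref{B3}) gives
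\begin{align*}
\mathcal Ah&=Th-\Gamma\,\partial_Th+O(\mu/\rho)\\
&=\chi(Y)f(Z)-Y\chi(Y)(1+Z^2)H'(Z)+2Y\chi'(Y)\,ZH(Z)\,\Gamma/\rho^2+O(\mu/\rho).
\end{align*}
On the support of $\chi$ we have $|\Gamma|\le2\rho^2$, so the two middle terms total at most $5C_H\epsilon$ in absolute value. Choose $\epsilon$ so that this is at most $\eta\min(\alpha,1-\alpha)/2$. For large $L$ the last term obeys the same bound. The bounds on $f$ then give $0\le\phi_0\le1$.

The middle terms and $1-\chi(Y)$ are also $O(|Y|)$. With (\ref{B2}), this proves the second assertion. \qed

\section{Proof of Lemma \ref{lem:power}}\label{app:power}
Assume $\bar\pi\le1/2$. Put $\delta_i=\pi_i-\bar\pi$, $\nu=\max\pi_i+1/n_*$ and $W^2=\bar\sigma^2+D\nu$. Then $\sum\delta_i^2\le D\nu$ and $\sum\pi_i^2\le CW^2$. We have $\max|\delta_i|\le\sqrt{D/n_*}$ and $D\le(N\bar\pi)^2/n_*$. Hence the assumptions give, for large $L$,
\begin{equation}\label{C1}
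\nu\le CL^{-1/2}\bar\sigma(1+\sqrt\lambda),\qquad N\bar\theta\ge c\max(L^2,\sqrt\lambda).
\end{equation}

\emph{Moments of $T$.} Let $Q_i=m_i^{-1}\sum(\xi_u-\pi_i)(\xi_v-\pi_i)$, summed over $u\ne v$ in group $i$. From (\ref{T}),
\begin{equation}\label{C2}
T=\frac{N-1}N\Big\{D+2\sum_i\delta_i(X_i-n_i\pi_i)+\sum_iQ_i\Big\}-\frac1N\Big\{(S-N\bar\pi)^2-\sum_u(\xi_u-\bar\pi)^2\Big\}.
\end{equation}
The last term has absolute mean at most $2\bar\theta$, and $D/N\le\bar\theta$. The linear term has variance at most $4D\nu$. The $Q_i$ are independent and centered, with
\[
EQ_i^2=2(n_i/m_i)\pi_i^2(1-\pi_i)^2,\qquad EQ_i^4\le Cn_i^{-4}\sum_{j=2}^4(n_i\pi_i)^j\le C\nu^2\pi_i^2 .
\]
The fourth-moment bound holds because a term with nonzero mean involves two, three or four distinct trials. In particular, with no restriction on $n_*\bar\sigma$,
\begin{equation}\label{C3}
E|T-D|\le CW .
\end{equation}

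\emph{Moments of $\Gamma$.} At $t=\bar\pi$, binomial factorial moments give
\[
E\gamma_i=2n_i\delta_i^2\{(1-t)\pi_i+t(1-\pi_i)\}+2\frac{n_i}{m_i}\pi_i(1-\pi_i)\{(1-t)^2\pi_i+t^2(1-\pi_i)\}.
\]
The Efron--Stein inequality gives $Var(\gamma_i)\le n_i\pi_iE\varphi_i(y)^2$, where $m_iy\sim Binomial(m_i,\pi_i)$. We have $E(y-\pi_i)^2\le C\pi_i/n_i$ and $E(y-\pi_i)^4\le C(\pi_i^2/n_i^2+\pi_i/n_i^3)$. With (\ref{A3}), this yields $Var(\gamma_i)\le C\nu^2\{(\pi_i+\bar\pi)^2+\nu n_i\delta_i^2\}$. Summing, and using (\ref{A1}) for the last bound,
\begin{equation}\label{C4}
E\Gamma_{\bar\pi}=\bar\sigma^2+O(D\nu+\bar\sigma\sqrt{D\nu}),\qquad Var(\Gamma_{\bar\pi})\le C\nu^2W^2,\qquad EG_{\bar\pi}\le CW^2 .
\end{equation}
Suppose $|\hat\pi-\bar\pi|\le\bar\pi/2$, and let $t$ lie between $\hat\pi$ and $\bar\pi$. Since $\sum n_iu_i\le S$, the definition of $G_t$, (\ref{A2}) and the Cauchy--Schwarz inequality give
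\begin{equation}\label{C5}
G_t\le C\{G_{\bar\pi}+N\bar\pi(\hat\pi-\bar\pi)^2\},\qquad|\partial_t\Gamma_t|\le C\sqrt{G_t}\,(\sqrt{N\bar\pi}+\sqrt k).
\end{equation}

The case $\lambda=0$ is exact by Lemma \ref{lem:id}. For uniformity, it suffices to treat sequences with $L\to\infty$ and $0<\lambda\to\lambda_0\in[0,\infty]$.

\emph{Case $\lambda_0<\infty$.} Here $\nu=o(\bar\sigma)$ and $\sum EQ_i^2=\bar\sigma^2(1+o(1))$. By (\ref{C2}) and Lyapunov's theorem, $T/\bar\sigma\to\lambda_0+\cN$ in distribution. Also $\hat\pi-\bar\pi=O_p(\sqrt{\bar\pi/N})=o_p(\bar\pi)$, so $\hat\sigma/\bar\sigma\to1$ in probability. By (\ref{C4}) and (\ref{C5}),
\[
\Gamma_{\hat\pi}=\Gamma_{\bar\pi}+O_p(\bar\sigma\nu)=\bar\sigma^2(1+o_p(1)).
\]
Thus $Y\to0$ in probability, and $\bar\sigma h(X)\to H(\lambda_0+\cN)$ in distribution.

The same holds for $X^{ij}$, along any sequence of pairs. Indeed, $X^{ij}$ differs from $X$ by at most one in two coordinates. This changes $\hat\pi$ by at most $2/N$, $T$ by $O(\mu_{\bar\pi})$ and $\Gamma_{\bar\pi}$ by $O(\mu_{\bar\pi}^2)$. By (\ref{A1}), $\mu_{\bar\pi}=o_p(\bar\sigma)$, and $G_{\bar\pi}$ remains $O_p(\bar\sigma^2)$.

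Since $|h|\le C/\hat\sigma$ and $2\le S^{ij}\le N-2$, (\ref{A4}) shows that $\bar\sigma h(X^{ij})$ is uniformly integrable. By Lemma \ref{lem:id}, $(\beta_0-\alpha)/\lambda$ is a weighted average of the numbers $\bar\sigma Eh(X^{ij})$. It therefore tends to $EH(\lambda_0+\cN)$, which is also the limit of $\Psi(\lambda)/\lambda$ by (\ref{H}).

\emph{Case $\lambda_0=\infty$.} By (\ref{C1}), $W^2/D^2$ and $1/(N\bar\pi)$ are $O(\lambda^{-1/2})$. Apply Markov's inequality with (\ref{A1}) and (\ref{C3})--(\ref{C5}). Outside an event of probability $O(\lambda^{-3/16})$,
\[
|T/D-1|\le\lambda^{-1/16},\qquad|\hat\pi/\bar\pi-1|\le\lambda^{-1/16},\qquad|\Gamma_{\hat\pi}|\le\lambda^{-1/4}D^2 .
\]
Then $n_*\hat\sigma\ge\sqrt L$, $Z=\lambda(1+O(\lambda^{-1/16}))$ and $Y=O(\lambda^{-1/4})$. Since $f'(z)=O(z^{-9/8})$, Lemma \ref{lem:range} gives $\beta_0=\alpha+f(\lambda)+O(\lambda^{-3/16})$. Finally, $\Psi(\lambda)=f(\lambda)+O(\lambda^{-9/8})$. Both errors are $o(\lambda^{-1/8})$. \qed

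\section{Proof of Lemma \ref{lem:smooth}}\label{app:smooth}
For the derivative it suffices to take $c=0$, allowing every $\bar\pi\in(0,1)$. The case $c=1$ follows by symmetry, and the remaining cases by convex combination. Integrals and norms below are taken in $(a,b)$.

\emph{Step 1: an exact formula.} Let $\mathcal Eg=\sum X_i\{g(X)-g(X-e_i)\}$. Then $E\,\mathcal Eg=\sum\pi_i\partial_iEg$. Comparing expectations and using completeness, $\mathcal EM_{a,b}g=-(1-a-b)\partial_bM_{a,b}g$. For a function $q$ of the total,
\[
\mathcal E\{q(S)g\}=S\{q(S)-q(S-1)\}g+q(S-1)\,\mathcal Eg .
\]
Integration by parts now gives
\begin{equation}\label{D1}
\sum_i\pi_i\partial_i\beta_1=E\iint J_S\,M_{a,b}(\phi_0-\alpha),
\end{equation}
where $J_0=0$ and $J_s=s(q_{t_s}-q_{t_{s-1}})+\partial_b\{(1-a-b)q_{t_{s-1}}\}$ for $s\ge1$.

\emph{Step 2: replacing the kernel.} Let $\bar J=t\,\partial_tq_t+\partial_b\{(1-a-b)q_t\}$ at $t=\bar\pi$. By scaling,
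\[
\|\partial_b^j\partial_t^lq_t\|_1\le C(1-t)^{-j}\{t(1-t)\}^{-l}\qquad(j+l\le2).
\]
Hence $\|\bar J\|_1\le C/(1-\bar\pi)$ and $\|J_s\|_1\le C/(1-t_s)$. If $|s-N\bar\pi|\le N\bar\theta/2$, the same bounds give
\[
(1-\bar\pi)\|J_s-\bar J\|_1\le C(|s-N\bar\pi|+1)/(N\bar\theta).
\]
For $s=S'$, this condition fails with probability at most $Ce^{-cN\bar\theta}$ by Bernstein's inequality. Using (\ref{A4}) and the Cauchy--Schwarz inequality on that event, we obtain
\begin{equation}\label{D2}
(1-\bar\pi)^2E\|J_{S'}-\bar J\|_1^2\le C/(N\bar\theta).
\end{equation}

Let $\mathcal R$ be the error made by replacing $J_S$ with $\bar J$ in (\ref{D1}). Since $|\phi_0-\alpha|\le1$, we have $(1-\bar\pi)|\mathcal R|\le C(N\bar\theta)^{-1/2}$.

Near $H_0$ we need a better bound, and we apply Lemma \ref{lem:id} with $g(s)=J_s(a,b)-\bar J(a,b)$. All kernels are supported in $a,b\le2\epsilon$. A $Binomial(l,p)$ variable $V$ satisfies $E(1+V)^{-1}\le\{(l+1)p\}^{-1}$. Applied to the successes and to the failures that are left unchanged, this gives
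\[
E[\,|h(X^{ij}_{a,b})|\mid X^{ij}]\le C/\sigma(S^{ij}/N).
\]
By (\ref{A4}), (\ref{D2}) and the Cauchy--Schwarz inequality, $(1-\bar\pi)|\mathcal R|\le C\lambda(N\bar\theta)^{-1/2}$. The two bounds and the second inequality in (\ref{C1}) show that $(1-\bar\pi)\mathcal R=o(\omega(\lambda))$.

\emph{Step 3: the main term.} It equals $\iint\bar J\,\{\beta_0(\bp')-\alpha\}$, where $\bp'=a\mathbf 1+(1-a-b)\bp$. For $(a,b)=(\epsilon\bar\pi A,\epsilon(1-\bar\pi)B)$, direct calculation gives $\lambda(\bp')=\lambda(\bp)\Lambda(\bar\pi)$, with
\[
\Lambda(t)=\frac{\{1-\epsilon At-\epsilon B(1-t)\}^2}{\{1+\epsilon(A-B)(1-t)\}\{1-\epsilon(A-B)t\}} .
\]
For $\epsilon\le1/10$ we have $1-5\epsilon\le\Lambda\le1$ and $|(\log\Lambda)'|\le1/2$. The denominator is the factor by which $\bar\sigma$ changes, and it exceeds $1/2$. So Lemma \ref{lem:power} applies at $\bp'$, and
\[
(1-\bar\pi)\sum_i\pi_i\partial_i\beta_1=(1-\bar\pi)\iint\bar J\,\Psi(\lambda(\bp'))+o(\omega(\lambda)).
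\]
Undoing the integration by parts, the last integral is
\begin{align*}
\frac d{ds}\Big|_{s=1}\iint q_{s\bar\pi}\,\Psi\big(\lambda(a\mathbf 1+(1-a-b)s\bp)\big)
&=\frac d{ds}\Big|_{s=1}E\,\Psi\big(\lambda(s\bp)\Lambda(s\bar\pi)\big)\\
&=E\Big[\lambda\Lambda\,\Psi'(\lambda\Lambda)\Big\{\frac1{1-\bar\pi}+\bar\pi(\log\Lambda)'(\bar\pi)\Big\}\Big].
\end{align*}
By (\ref{Psi}) this is at least $c\,\omega(\lambda)/(1-\bar\pi)$. For large $L$, the derivative is therefore positive whenever $\lambda>0$.

Finally, $E\|q_{t_S}-q_{\bar\pi}\|_1\to0$, so $\beta_1=\alpha+E\Psi(\lambda\Lambda)+o(1)$. Since $\lambda\Psi'(\lambda)$ is bounded, $|E\Psi(\lambda\Lambda)-\Psi(\lambda)|\le\eta$ if $\epsilon$ is small in terms of $f$. The power bound follows from (\ref{Psi}). \qed

\section{Proof of Lemma \ref{lem:poly}}\label{app:poly}
Take $i\in\mathcal C$ and a group $j\notin\mathcal C$ of size $n'$. If $\pi_i=\pi_j\in(0,1)$, then $\beta(\bp+\delta e_i/n-\delta e_j/n')$ is minimized at $\delta=0$. Its derivative vanishes there, so $E[\phi\cdot(n'X_i-nX_j)]=0$. On this set of parameters, $X_i+X_j$ and the remaining counts form a complete statistic. Hence, for every $s$ and all values of the remaining counts,
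\begin{equation}\label{rel}
\sum_{x+y=s}\binom nx\binom{n'}y(n'x-ny)\,\phi(X_i=x,X_j=y,\ldots)=0 .
\end{equation}

Introduce variables $a=(a_0,\ldots,a_n)$. Define a linear functional on forms of degree $K$ by $\mathcal B_{\mathbf x}(a_0^{v_0}\cdots a_n^{v_n})=\phi(\mathbf v,\mathbf x)$. Put
\[
P(z)=\sum_x\binom nxa_xz^x,\qquad Q(z)=\sum_y\binom{n'}yb_yz^y .
\]
Write the coefficient of $z^{s-1}$ in $n'P'Q-nPQ'$ as $\sum_yU_{sy}(a)b_y$. Then (\ref{rel}) says that
\[
\sum_y\mathcal B_{\mathbf x[y]}(U_{sy}\,g)=0
\]
for every form $g$ of degree $K-1$, where $\mathbf x[y]$ is $\mathbf x$ with the count of group $j$ set to $y$.

Let $U'$ consist of any $n'+1$ rows of the matrix $U$. In the last equation take $g$ to be $\operatorname{adj}(U')_{y's}$ times a form $g_0$, and sum over these rows $s$. This gives $\mathcal B_{\mathbf x[y']}(g_0\det U')=0$ for each $y'$. Let $I$ be the ideal generated by all these maximal minors, for all sizes $n'$ outside $\mathcal C$. We have shown that every $\mathcal B_{\mathbf x}$ vanishes on the forms of degree $K$ in $I$.

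We next locate the complex zeros of $I$. Let $a\ne0$ be one of them. For each size $n'$ there is a $Q\ne0$ with $n'P'/P=nQ'/Q$. Comparing residues, the multiplicity $e$ of any root of $P$ satisfies $n\mid n'e$. This holds for all $n'$, and the sample sizes have no common factor, so $n\mid e$. Thus $P$ is constant or a multiple of $(z-z_0)^n$. In either case $a_{x+1}a_0=a_xa_1$ for $1\le x<n$.

By Hilbert's Nullstellensatz, a polynomial that vanishes on the complex zeros of an ideal has a power in that ideal. Hence $(a_{x+1}a_0-a_xa_1)^R\in I$ for some $R$. Only finitely many sets of sizes are possible, so $R$ can be chosen in terms of $n^*$. Applying $\mathcal B_{\mathbf x}$ to monomial multiples of this power shows that all $R$th differences of $\phi$ in the direction $\mathbf s_x$ vanish. This proves the first assertion.

A polynomial of degree less than $R$ with values in $[0,1]$ at $l+1$ consecutive integers changes by at most $C_R/(l+1)$ between neighbouring ones. For $l\ge2R$ this follows from Lagrange interpolation at $R$ of the integers, spaced $\lfloor l/R\rfloor$ apart. For smaller $l$ it is trivial. Our domain is an interval containing $0\le j\le\min(v_1,v_x)/2$, and (\ref{lip}) follows. \qed

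\section{Proof of Theorem \ref{thm:spread}}\label{app:spread}
\emph{Part 1.} In this part let $n$ be the greatest common divisor. Split every group at random into blocks of $n$ trials. This gives a balanced design with $k'=N/n\asymp k$ groups and the same $D$ and $\bar\pi$. A spread between two original groups increases the vector of block probabilities in the majorization order. It is therefore enough to find a symmetric test with Schur-convex power for the balanced design.

Compute $T$ from the blocks, let $g(z)=1/(1+e^{-z})$, and put
\[
s=\sqrt{k'}\,\hat\pi(1-\hat\pi)+s_*,\qquad\phi=g(T/s-z_*),
\]
where $s_*$ and $z_*$ are large constants.

Fix all counts except $X_1$ and $X_2$, and give these two blocks probabilities $p\pm\delta$. For a symmetric function $F(X_1,X_2)$, the mean $EF$ is a polynomial in $p$ and $\delta^2$. Its derivative $\mathcal LF$ with respect to $\delta^2$ satisfies $|\mathcal LF|\le C\max|F|$. The operator $\mathcal L$ annihilates affine functions of $X_1+X_2$, and $\mathcal LT=2n$ by (\ref{T}).

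Let $T_0$ and $s_0$ be the values at $X_1=X_2=0$. Then $T-T_0=O(1)$ and $|T_0|\le C\sqrt k\,s_0$. The first two derivatives of $s$ with respect to $S$ are $O(k^{-1/2})$ and $O(k^{-3/2})$. Consequently, for some $b=O(1)$ not depending on $X_1$ or $X_2$,
\[
\frac Ts=\frac{T_0}{s_0}+\frac{T-T_0+b(X_1+X_2)+O(k^{-1/2})}{s_0}.
\]
Since $|g''|\le g'$, Taylor's theorem gives
\[
\mathcal L\phi=\frac{g'(T_0/s_0-z_*)}{s_0}\{2n+O(k^{-1/2}+1/s_*)\}.
\]
This is positive for large $s_*$ and $k$, whatever $z_*$ is. So the power is Schur-convex.

Uniformly in $\bp$, we have $s/(\sqrt{k'}\,\bar\theta+s_*)\to1$ in probability, and (\ref{C3}) gives $E|T-D|\le C(\sqrt k\,\bar\theta+\sqrt D)$. Thus $T/s$ is uniformly tight under $H_0$, and a large $z_*$ gives level $\alpha$. If $D/(\sqrt k\,\bar\theta+1)\to\infty$, then $T/s\to\infty$ in probability and the power tends to one.

\medskip
\emph{Part 2.} Averaging $\phi$ over permutations of $\mathcal C$ preserves its level and its spread-monotonicity, and does not decrease the infimum in the theorem. So we may apply Lemma \ref{lem:poly}. By exchanging successes with failures and passing to subsequences, we may assume $t=t^{(k)}\to t_0\in[0,1/2]$.

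Our alternatives equal $t$ outside $\mathcal C$ and have mean $t$ inside $\mathcal C$. We use the following bound of Ehm (1991). A sum of $M$ independent Bernoulli variables with probabilities $p_u$ of mean $t$ is within total variation distance $\sum(p_u-t)^2/\{Mt(1-t)\}$ of $Binomial(M,t)$.

If $D=o(kt)$, we can therefore couple the alternative with the null point $t\mathbf 1$ so that the outside counts agree and, with probability tending to one, so do the totals in $\mathcal C$. It remains to show that the two values of $\phi$ then differ by $o_p(1)$.

Suppose first that $t_0>0$. Give $\lfloor K/2\rfloor$ pairs of groups in $\mathcal C$ the probabilities $t\pm\delta$, and give any remaining group the probability $t$. Let $\delta\to0$ so slowly that $D\ge D_k$. Both histograms, divided by $K$, converge in probability to the $Binomial(n,t_0)$ mass function, whose entries are positive.

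The vectors $\mathbf s_1,\ldots,\mathbf s_{n-1}$ form a basis of the integer lattice $\{\sum v_x=\sum xv_x=0\}$, since they are triangular with unit diagonal in the coordinates $2,\ldots,n$. The two histograms are thus joined by $o_p(k)$ steps $\pm\mathbf s_x$. With probability tending to one, all entries stay above $ck$ along the way. By (\ref{lip}), each step changes $\phi$ by $O(1/k)$, as required.

Now suppose that $t_0=0$. Since $kt\to\infty$, we can choose $p\to0$ such that $p/t\to\infty$, $D_k=o(ktp)$, and $Kt/p$ is an integer. Give $Kt/p$ groups of $\mathcal C$ the probability $p$, and give the others in $\mathcal C$ the probability zero. Then $D=nKt(p-t)$ is $o(kt)$ and eventually exceeds $D_k$.

The rest of the argument applies under both the alternative and the null. Let $V_x=\#\{i\in\mathcal C:X_i\ge x\}$. Since $P(X_i\ge x+1\mid X_i\ge x)\le np$, we have $E(V_{x+1}/V_x)\le np$, with $0/0=0$. Also the total in $\mathcal C$ is $o_p(K)$, so with probability tending to one there are more empty groups than events.

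On that event, cap every count in $\mathcal C$ at $x$ and give each removed event to a separate empty group. Call the resulting histogram $\mathbf v^{(x)}$. Then
\[
\mathbf v^{(n)}=\mathbf v,\qquad\mathbf v^{(x+1)}=\mathbf v^{(x)}+V_{x+1}\mathbf s_x,\qquad v^{(x)}_x\ge V_x,\qquad v_1^{(x)}\ge V_1-V_2 .
\]
With probability tending to one, $V_1-V_2\ge V_1/2\ge V_x/2$. By (\ref{lip}),
\[
|\phi(\mathbf v,\mathbf x)-\phi(\mathbf v^{(1)},\mathbf x)|\le C\sum_{x=1}^{n-1}V_{x+1}/V_x=o_p(1).
\]
The histogram $\mathbf v^{(1)}$ depends only on the total in $\mathcal C$. The two coupled values of $\phi$ therefore differ by $o_p(1)$.

In both cases $\beta(\bp)\le\beta(t\mathbf 1)+o(1)\le\alpha+o(1)$. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Cai, T. T., Ke, Z. T. and Turner, P. (2023). Testing high-dimensional multinomials with applications to text analysis. arXiv:2301.01381.
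\item Cochran, W. G. (1954). Some methods for strengthening the common $\chi^2$ tests. \emph{Biometrics} 10, 417--451.
\item Cohen, A. and Sackrowitz, H. B. (1975). Unbiasedness of the chi-square, likelihood ratio, and other goodness of fit tests for the equal cell case. \emph{Ann. Statist.} 3, 959--964.
\item Cohen, A. and Sackrowitz, H. B. (1987). Unbiasedness of tests for homogeneity. \emph{Ann. Statist.} 15, 805--816.
\item Ehm, W. (1991). Binomial approximation to the Poisson binomial distribution. \emph{Statist. Probab. Lett.} 11, 7--16.
\item Haberman, S. J. (1988). A warning on the use of chi-squared statistics with frequency tables with small expected cell counts. \emph{J. Amer. Statist. Assoc.} 83, 555--560.
\item Kania, L., Wasserman, L. and Balakrishnan, S. (2025). Testing random effects for binomial data. arXiv:2504.13977.
\item Lehmann, E. L. (1951). Consistency and unbiasedness of certain nonparametric tests. \emph{Ann. Math. Statist.} 22, 165--179.
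\item McCormack, A. (2025). On the existence of unbiased hypothesis tests: an algebraic approach. arXiv:2506.08259.
\item Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. \emph{Comput. Complexity} 4, 301--313.
\item Park, J. (2017). Testing homogeneity of proportions from sparse binomial data with a large number of groups. arXiv:1712.03317.
\item Sergeev, A. N. and Veselov, A. P. (2004). Deformed quantum Calogero--Moser problems and Lie superalgebras. \emph{Comm. Math. Phys.} 245, 249--278.
\item Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.} 2, 583--602.
\end{list}
\end{document}
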